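# Clustering Lines in High Dimensional Space: A Quasilinear-Time Approximation Scheme for Nearly Logarithmically Many Clusters

Claude

*Autonomous unpublished manuscript*

The k-center problem for lines asks for k balls of the smallest common radius that together meet n given lines in $\mathbb{R}^d$. Gao, Langberg and Schulman gave a $(2+\varepsilon)$-approximation in time quasilinear in n and d for $k=2,3$. We give a $(1+\varepsilon)$-approximation that, for constant ε, runs in quasilinear time for every k up to order $\log n/(\log\log n)^4$. Under the Exponential Time Hypothesis, this range is optimal up to a factor $O((\log\log n)^3)$.

The analysis rests on an incidence theorem for "flags", which are points with a direction attached. Approximate incidences whose lengths and angles occur at widely separated scales are nearly linear in number, in every dimension.

## 1. INTRODUCTION

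In the k-center problem for lines, the input is a set $\mathcal L$ of n lines in $\mathbb R^d$. The task is to place k balls of a common radius, as small as possible, so that each line meets a ball. Gao, Langberg and Schulman [2010] introduced the problem as a model of clustering with incomplete data. A record with one missing measurement is a line, and a ball that meets the line suggests a value for that measurement.

Both n and d are large in this application, so they sought quasilinear running time for as many clusters as possible. They obtained ratio $2+\varepsilon$ for $k=2,3$, and left $k=4$ open. For constant ε, their running times are $O(nd+n\log n)$ and $O(nd+n\log^2n)$ respectively. This paper determines how many clusters an approximation scheme can handle in quasilinear time, up to a power of $\log\log n$.

**Algorithmic results.** We use the real RAM with square roots and with uniform and Gaussian random numbers. Logarithms are binary, and the constants in $O(\cdot)$ are absolute.

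THEOREM 1.1. *For n lines in $\mathbb R^d$, any $k\ge2$ and any $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate k-center clustering can be found, with probability at least 0.9, in expected time*
$$(nd+n\log n)\,(k/\varepsilon)^{O(1)}\;+\;d\cdot2^{O(\varepsilon^{-7}k\log^4k)}.$$
*In particular, for each constant ε there is a $\gamma>0$ such that the time is $nd\,(\log n)^{O(1)}$ whenever $k\le\gamma\log n/(\log\log n)^4$.*

With $\varepsilon=1$ and $k=2,3$, this already implies the main theorem of [Gao et al. 2010]. The point of Theorem 1.1, however, is its dependence on k. The exponent is nearly linear in k, and the exponential term does not multiply n. A bound of the form $2^{k}nd$, by contrast, is quasilinear only for $k=O(\log\log n)$. We make no assumption on the directions of the lines or on the size of their coordinates.

The following simple consequence of a result of Lokshtanov, Marx and Saurabh [2018] shows how little room remains. We include it for comparison and claim no novelty for it.

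PROPOSITION 1.2. *Under the Exponential Time Hypothesis (its randomized form, for randomized algorithms), no 1.001-approximation for the k-center problem on lines runs in time $2^{o(k\log k)}$ times a polynomial in the input length.*

Padding the hard instances with repeated lines shows that even polynomial time cannot extend to $k=\omega(\log n/\log\log n)$.

**An incidence theorem for "flags".** A *flag* is a point of $\mathbb R^d$ together with a direction. Throughout, $\angle(u,v)$ denotes the **sine** of the angle between two directions.

THEOREM 1.3. *Let $(c_i,u_i)$ and $(o_j,v_j)$ be two families of flags, with at most $N$ flags in total, where $N\ge2$. Put $\rho_{ij}=|c_i-o_j|$ and $\varphi_{ij}=\angle(u_i,v_j)$. Let E be a set of pairs $(i,j)$ with $\rho_{ij},\varphi_{ij}>0$ such that:*

1. *$\angle(c_i-o_j,v_j)\le\varphi_{ij}/4$ for every pair in E;*
2. *any two pairs with the same i have values of φ that differ by a factor of at least N;*
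3. *any two pairs with the same j have values of ρ that differ by a factor of at least N.*

*Then $|E|=O(N\log^3N)$.*

The first condition says that $c_i$ nearly lies on the line through $o_j$ with direction $v_j$. In our algorithm, the pairs in E correspond to branching steps. The trivial bound $N^2$ would put $k^2$ in the exponent.

**Our contribution.** There are two main ingredients. The first is a search tree of size $2^{k\,\mathrm{polylog}\,k}$, for constant ε, which is analyzed through Theorem 1.3. The second is a way for all branches of this tree to share a few passes over the input.

**Related work.** For points, the greedy algorithm of González [1985] gives ratio 2. Bădoiu, Har-Peled and Indyk [2002] give ratio $1+\varepsilon$ in time $k^{O(k/\varepsilon^2)}nd$. We use both the greedy selection and their method of guessing the cluster of a badly covered object and improving that cluster's center. In fixed dimension, Agarwal and Procopiuc [2002] obtain a scheme for points whose exponential term is additive. Blank et al. [2026] prove lower bounds in that setting.

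For lines and flats, the case $k=1$ is treated in [Gao et al. 2008]. The closest later work on k-center is by Lee and Schulman [2013]. They give a $(1+\varepsilon)$-approximation in time $2^{O(\Delta k\log k(1+1/\varepsilon^2))}nd$ for *axis-parallel* flats of dimension Δ, along with hardness results. For sums of distances or squared distances, Marom and Feldman [2019] construct coresets for arbitrary lines. Eiben et al. [2021] and Cho and Oh [2021] give k-means schemes for axis-parallel flats. Guarantees for these sums do not control the maximum distance.

**Comparison with coreset based techniques.** The appendices of [Gao et al. 2010] give a 58-approximation for constant k, and schemes whose running time is exponential in d. The former raises a coreset size of $k^{O(k)}\mathrm{polylog}\,n$ to the power $4k+1$. We borrow its idea of splitting the input into groups of nearly concurrent lines. We use a coreset only for an initial constant approximation, after which the algorithm selects lines adaptively.

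**Organization.** Section 2 sets up the algorithm. Section 3 proves Theorem 1.3, and Section 4 solves the decision problem. Appendix A proves two technical lemmas, Appendix B completes the proof of Theorem 1.1, and Appendix C proves Proposition 1.2.

## 2. PRELIMINARIES AND OUTLINE OF THE ALGORITHM

The *radius* of a set of centers is the largest distance from an input line to its nearest center. The optimal radius for k centers is $r_k(\mathcal L)$.

For a line or nonzero vector u, let $\Pi_u$ be the orthogonal projection along u. Then $|\Pi_ux|=|x|\angle(x,u)$. The quantity $\angle(u,v)$ is proportional to the Frobenius distance between $\Pi_u$ and $\Pi_v$, so it satisfies the triangle inequality. For a set W of directions, $\angle(u,W)$ is the minimum over W. We repeatedly use
$$\big||\Pi_ux|-|\Pi_vx|\big|\le|x|\angle(u,v)\le|\Pi_ux|+|\Pi_vx|,\tag{1}$$
$$|\mathrm{dist}(x,\ell)-\mathrm{dist}(y,\ell)|\le|\Pi_\ell(x-y)|\le\mathrm{dist}(x,\ell)+\mathrm{dist}(y,\ell).\tag{2}$$

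**Decision vs. general problem.** A *pencil of width b* is a set of lines together with a point, its *apex*, that is within distance b of each of them. Until Appendix B we assume $\varepsilon\le1/20$. We put
$$N=\lceil3k/\varepsilon^2\rceil\ge1200.$$

PROPOSITION 2.1. *Suppose we are given $r>0$ and a partition of $\mathcal L$ into m pencils of width $200r$. Let $Q=m^N2^{K\varepsilon^{-2}N\log^4N}$, where K is a sufficiently large absolute constant. There is an algorithm with expected running time*
$$n(d+\log n)(\varepsilon^{-1}\log Q)^{O(1)}+d\,Q^{O(\varepsilon^{-2}\log(1/\varepsilon))}\tag{3}$$
*which, if $r\ge r_k(\mathcal L)$, returns with probability at least 0.99 at most k centers of radius at most $(1+12\varepsilon)r$.*

To prove this, we scale so that $r=1$. For the analysis, fix centers $c_1,\dots,c_k$ and a partition of $\mathcal L$ into clusters, with each line of cluster i within distance 1 of $c_i$.

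### 2.1 Queries

The algorithm makes *guesses*, which means that it branches over all options. Apart from the apexes and one initial line, a branch sees the input only through *queries*. A query specifies:

- a set $\mathcal P$, which is one pencil or all of $\mathcal L$;
- a threshold $R\in[1,2]$ and a list of *guards* $(c,u,\psi)$, each a point, a direction and a number $\psi\ge0$;
- a direction w, a nonempty set W of directions, and numbers $\theta\ge0$ and $\Gamma\in\{2k,\infty\}$.

A line $\ell\in\mathcal P$ is *strict* if
$$\mathrm{dist}(c,\ell)>R+\varepsilon\ \text{ or }\ \angle(u,\ell)>2\psi\qquad\text{for every guard},\tag{4}$$
$$\angle(w,\ell)\le\min\{\theta,\ \Gamma\angle(\ell,W)\}.\tag{5}$$
It is *loose* if (4) holds with R and ψ in place of $R+\varepsilon$ and $2\psi$, and (5) holds with its right side doubled. When $\Gamma=\infty$, the second term of the minimum is omitted. A guard with $\psi=1$ constrains only the distance to c, and we call it a *point guard*.

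A *valid answer* is a loose line q with $\angle(q,W)\ge\frac12\angle(\ell,W)$ for every strict ℓ. If there is no strict line, "none" is also valid. The *size* of a query is the number of points and directions in it.

LEMMA 2.2. *Any batch of queries of total size at most Q can be answered in expected time (3), so that all the answers are valid with probability at least $1-1/Q$.*

The proof is in Appendix A.

### 2.2 Overview

Like the algorithm of [Gao et al. 2010], ours first chooses a line for each cluster and then places centers on those lines. We call these lines *tracks*. The track of cluster i starts as a line of that cluster and may later be translated. Its direction $u_i$ never changes.

Let $y_i$ be the projection of $c_i$ onto its track. We maintain $|c_i-y_i|\le1$. The algorithm knows the track, but it does not know $y_i$. We distinguish two kinds of input lines:

- A *target* is at distance more than $1+5\varepsilon$ from $y_i$ for every cluster i that has a track.
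- A line of cluster i is *useful* if that cluster has no track, or if the line is at distance more than $1+\varepsilon$ from $y_i$.

Step 1 works in rounds. While a target exists, a round finds a useful line and improves a track. It does so by repeatedly narrowing a range of directions that contains the direction of a target. One round may narrow the range k times. Later rounds reuse what earlier rounds learned, and Theorem 1.3 shows that the average is only $O(\log^3N)$ times per round.

When no target remains, the tracks contain a nearly optimal set of centers. Step 2 finds such a set with $O(k\log k)$ further guesses.

## 3. INCIDENCE THEOREM FOR FLAGS

The following lemma combines single-linkage clustering with the size-doubling argument behind heavy path decompositions [Sleator and Tarjan 1983].

LEMMA 3.1. *Any set of at most N elements with a pseudometric δ can be ordered $x_1,x_2,\dots$ and given gaps $g_1,g_2,\dots\ge0$ with the following properties. For $a<b$ write $\sigma(a,b)=\sigma(b,a)=\max_{a\le t<b}g_t$, and put $\sigma(a,a)=0$.*

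*(i) $\sigma(a,b)\le\delta(x_a,x_b)\le N\sigma(a,b)$.*

*(ii) For fixed a, the numbers $\sigma(a,b)$ with $b>a$ take at most $\log N$ values.*

*(iii) Each element can be assigned at most $1+\log N$ elements, its hubs, so that any x and y have a common hub z with $\delta(x,z),\delta(y,z)\le N\delta(x,y)$.*

PROOF. Start with singleton lists. Repeatedly take the two closest lists, concatenate them with the shorter one first, and write their distance in the new gap. These distances never decrease. Hence $\sigma(a,b)$ is the distance g at which $x_a$ and $x_b$ first enter the same list, and $\delta(x_a,x_b)\ge g$. Any two elements of that list are joined by fewer than N hops of length at most g. This proves (i).

An element belongs to the first of two concatenated lists at most $\log N$ times, because its list at least doubles each time. This proves (ii).

Let the hubs of x be the last elements of the lists that ever contain x. The same doubling argument bounds their number. For (iii), take the last element of the earliest list containing both x and y. □

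PROOF. **(of Theorem 1.3)** Write $a\approx b$ if $a/b$ lies between $N^{-O(1)}$ and $N^{O(1)}$. By condition 2, for a given i and a given number t, only $O(1)$ pairs have $\varphi_{ij}\approx t$. By condition 3, for a given j and t, only $O(1)$ pairs have $\rho_{ij}\approx t$.

Apply Lemma 3.1(iii) to the directions of the flags, and separately to their points. For each pair in E, choose a common hub w of $u_i,v_j$ and a common hub z of $c_i,o_j$ as in the lemma. We drop the subscripts of φ and ρ.

If $\angle(u_i,w)\ge\varphi/4$, then $\varphi\approx\angle(u_i,w)$. There are $O(\log N)$ such pairs for each i. If $|o_j-z|\ge\rho/2$, then $\rho\approx|o_j-z|$. There are $O(\log N)$ such pairs for each j. Discard both kinds.

For the remaining pairs, the triangle inequality gives $\angle(v_j,w)\in[3\varphi/4,5\varphi/4]$. Condition 1 then gives $\angle(c_i-o_j,w)\in[\varphi/2,3\varphi/2]$. Thus
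$$\varphi\approx\angle(v_j,w),\qquad\rho\approx|c_i-z|,\qquad\rho\varphi\approx|\Pi_w(c_i-o_j)|.\tag{6}$$

Now fix w, and let $N_w$ be the number of flags whose direction has w as a hub. Apply Lemma 3.1(iii) to the points of these flags, with the pseudometric $|\Pi_w(x-y)|$. A remaining pair that chose w gets a common hub $z'$, and one of two cases holds.

- *$|\Pi_w(c_i-o_j)|\approx|\Pi_w(o_j-z')|$.* By (6), $\rho\approx|\Pi_w(o_j-z')|/\angle(v_j,w)$. For fixed j there are $O(\log N)$ choices of $z'$, and hence $O(\log N)$ pairs.
- *$|\Pi_w(c_i-o_j)|\approx|\Pi_w(c_i-z')|$.* By (6), $\varphi\approx|\Pi_w(c_i-z')|/|c_i-z|$. For fixed i there are $O(\log^2N)$ choices of $(z,z')$, and hence $O(\log^2N)$ pairs.

So $O(N_w\log^2N)$ remaining pairs chose w. Since $\sum_wN_w\le N(1+\log N)$, the theorem follows. □

## 4. DECISION k-CENTER PROBLEM

In this section all answers are assumed valid, and we follow the branch that guesses correctly. We start with a technical lemma, proved in Appendix A.

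LEMMA 4.1. *Let C be a set of at most M points, where $M\ge1/\varepsilon$. In time $dM^{O(1/\varepsilon^2)}$ one can list $M^{O(1/\varepsilon^2)}$ subsets of C such that, for every line ℓ, some listed $C'$ satisfies*
$$\{c\in C:\mathrm{dist}(c,\ell)>1+4\varepsilon\}\subseteq C'\subseteq\{c\in C:\mathrm{dist}(c,\ell)>1+3\varepsilon\}.$$

LEMMA 4.2. *Given a useful line q, a guess among $O(k/\varepsilon)$ options suffices either to create a track or to decrease some $|c_i-y_i|^2$ by at least $\varepsilon^2/2$.*

PROOF. Guess the cluster i of q. If it has no track, make q its track.

Otherwise let p be the point of q nearest to $y_i$, and let ν be the unit vector from $y_i$ towards p. Since $\nu\perp q$, we have $\langle\nu,p-c_i\rangle\le1$. Also $\langle\nu,p-y_i\rangle>1+\varepsilon$. Therefore $\langle\nu,c_i-y_i\rangle>\varepsilon$.

Take any $p_0\in q$ and any $y_0$ on the track. Then ν lies in the span of the two known vectors $\Pi_q(p_0-y_0)$ and $\Pi_qu_i$. We can thus guess, among $O(1/\varepsilon)$ options, a unit vector $\nu'$ with $|\nu'-\nu|\le\varepsilon/4$. Translate the track by $\varepsilon\nu'$. Its squared distance from $c_i$ becomes at most
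$$|c_i-y_i-\varepsilon\nu'|^2\le|c_i-y_i|^2-2\varepsilon\cdot\tfrac{3\varepsilon}4+\varepsilon^2=|c_i-y_i|^2-\varepsilon^2/2.\qquad\square$$

The next lemma describes one narrowing of the range of directions, which we call a *zoom*.

LEMMA 4.3. *Suppose a given pencil with apex o contains a target with direction v, and we know w and θ with $\angle(v,w)\le\theta\le1$. Using $k+1$ queries and a guess among $N^{O(1/\varepsilon^2)}$ options, one obtains either a useful line or all of the following:*

- *a direction $w'$ and a number $\theta'$;*
- *a cluster i that has a track, called the helper;*
- *a point p, called the marker.*

*In the second case, with $\rho=|c_i-o|$:*

*(a) $\angle(v,w')\le\theta'$;*

*(b) $\theta\rho>N^3$ and $\theta'\rho\le4N$;*

*(c) $\angle(c_i-o,v)\le4\theta$;*

*(d) p is within distance 1 of $c_i+\tau u_i$ for some τ with $|\tau|\,(\angle(u_i,v)-3\theta)\le4$.*

PROOF. Define the seminorm $\|x\|=(|\Pi_wx|^2+\theta^2|x|^2)^{1/2}$. By (1) and (2), every line ℓ with $\angle(\ell,w)\le2\theta$ satisfies
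$$|\mathrm{dist}(x,\ell)-\mathrm{dist}(y,\ell)|\le3\|x-y\|.\tag{7}$$
Call x *near* if $\|x-o\|\le4N^3$. The near points of a track form an interval whose diameter in the seminorm is at most $8N^3$. Choose an $\varepsilon/3$-net of each such interval, again in the seminorm. The union C of these nets has $N^{O(1)}$ points.

Guess the subset $C'$ that Lemma 4.1 provides for the target. For $t=0,\dots,k$, query the pencil with point guards at $C'$, threshold $R=1+2\varepsilon$, the given w and θ, and $\Gamma=\infty$. Call the answers $q_0,\dots,q_k$. The sets of directions are $W_0=\{w\}$ and $W_t=\{q_0,\dots,q_{t-1}\}$ for $t\ge1$. The target is strict in every query, so every answer is a line. If some answer is useful, guess it and stop.

Suppose none is useful. Two answers $q_s,q_t$ with $s<t$ belong to the same cluster i. That cluster has a track, and both lines are within $1+\varepsilon$ of $y_i$. Guess t and i.

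We claim that $y_i$ is not near. Otherwise take $c\in C$ with $\|c-y_i\|\le\varepsilon/3$. By (7), c is farther than $1+4\varepsilon$ from the target, so $c\in C'$. Then $\mathrm{dist}(c,q_t)>1+2\varepsilon$, and (7) gives $\mathrm{dist}(y_i,q_t)>1+\varepsilon$. This is a contradiction.

For $q\in\{q_s,q_t\}$, (2) gives
$$|\Pi_q(c_i-o)|\le201\le N.\tag{8}$$
Hence $|\Pi_w(c_i-o)|\le N+2\theta\rho$ by (1). It follows that $4N^3<\|y_i-o\|\le N+3\theta\rho+2$, and so $\theta\rho>N^3$.

Put $\theta'=2\angle(q_t,W_t)$, and guess the direction $w'\in W_t$ nearest to v. Validity of the answer $q_t$ gives (a). By (1) and (8), $\rho\angle(q_s,q_t)\le2N$, which completes (b). Since $\angle(q_t,v)\le3\theta$, we get $\angle(c_i-o,v)\le N/\rho+3\theta\le4\theta$, which is (c).

Finally, let p be a point of track i nearest to $q_t$, and write $p=y_i+\tau u_i$. By (2), $|\tau|\angle(u_i,q_t)\le4$. This gives (d). □

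LEMMA 4.4 (STEP 1). *Using $N^{O(1)}$ queries of size $N^{O(1)}$, and one of $m^N2^{O(\varepsilon^{-2}N\log^4N)}$ sequences of guesses, one obtains tracks for which no target exists.*

PROOF. Make an arbitrary input line the track of its cluster, which we may number 1. Keep all markers produced so far. Also keep a set of *recorded angles*, consisting of 1 and every $\theta'$ produced so far.

Round j begins by guessing whether a target exists. If none does, we stop. Otherwise fix a target, with direction $v_j$, and guess its pencil, with apex $o_j$. Let $V_j$ consist of the directions of the tracks and the directions $p-o_j$ for all markers $p\ne o_j$. Put
$$\alpha_j=\angle(v_j,V_j).$$
Guess the direction $w_0\in V_j$ that attains this minimum, and guess the smallest recorded angle $\theta_0\ge\alpha_j$. Then apply Lemma 4.3 repeatedly, with zoom s passing from $(w_s,\theta_s)$ to $(w_{s+1},\theta_{s+1})$. When a useful line appears, apply Lemma 4.2 and end the round.

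By (b), $\theta_{s+1}<\theta_s/16$. Also by (b), the values of ρ in successive zooms grow by a factor of at least $N^2/4\ge N$. The helpers in a round are therefore distinct, so the round ends. By Lemma 4.2 there are at most $k+2k/\varepsilon^2\le N-k$ rounds.

We show that the total number of zooms is $O(N\log^3N)$. Consider only zooms that do not end their round. Call zoom s of round j *early* if $s\ge1$ and $\theta_{s+1}\ge\alpha_j$. Call it *late* if $\theta_s\le\alpha_j/16$. At most three of these zooms in each round are neither.

*Early zooms.* Apply Lemma 3.1 to the points $c_i$ and $o_j$. Let $h(\theta)$ count the gaps g with $g\theta\le4N$. This function is nonincreasing and takes at most N values. For each zoom, Lemma 3.1(i) gives a gap g with $g\le\rho\le Ng$. By (b), $g\theta_{s+1}\le4N<g\theta_s$. Thus $h(\theta_{s+1})>h(\theta_s)$.

Let zoom s of round j be early, and let θ be an angle recorded before that round. If $\theta\ge\alpha_j$, then $\theta\ge\theta_0$, so $h(\theta)\le h(\theta_0)<h(\theta_s)$. If $\theta<\alpha_j$, then $h(\theta)\ge h(\theta_{s+1})>h(\theta_s)$. Within a round, h increases strictly. Different early zooms therefore have different values of $h(\theta_s)$, and there are at most N of them.

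*Late zooms.* Let E contain $(i,j)$ when i is the helper of a late zoom in round j. Distinct late zooms give distinct pairs. We verify the hypotheses of Theorem 1.3 for the flags $(c_i,u_i)$ and $(o_j,v_j)$. Condition 3 was shown above. Since $u_i\in V_j$, we have
$$\varphi_{ij}\ge\alpha_j\ge16\theta_s>0.\tag{9}$$
Together with (c), this gives condition 1.

For condition 2, let $(i,j')$ and $(i,j)$ belong to E, with $j'<j$. Suppose that $\varphi_{ij}\le N\varphi_{ij'}$. Let p be the marker of the zoom corresponding to $(i,j')$. By (d) and (9), its parameter τ satisfies $|\tau|\varphi_{ij'}\le8$. Hence $|\tau|\varphi_{ij}\le8N$. Let $\theta_s$ and ρ refer to the zoom corresponding to $(i,j)$, so that $\rho\ge\theta_s\rho>N^3$.

If $|\tau|\ge\rho/4$, then $\varphi_{ij}\le32N/\rho<\theta_s$, contrary to (9). If $|\tau|<\rho/4$, then $|p-o_j|\ge\rho/2$, while (c) gives
$$|\Pi_{v_j}(p-o_j)|\le4\theta_s\rho+8N+1\le5\theta_s\rho.$$
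So $\angle(p-o_j,v_j)\le10\theta_s<\alpha_j$. This is impossible, because $p-o_j\in V_j$. Condition 2 follows, and Theorem 1.3 bounds the number of late zooms by $O(N\log^3N)$.

Each zoom has $N^{O(1/\varepsilon^2)}$ options, and each round has $mN^{O(1)}$ further options. Multiplying gives the stated bound. □

LEMMA 4.5 (STEP 2). *Suppose that no target exists. Using $O(k\log k)$ queries of size $N^{O(1)}$, and one of $N^{O(k\log k)}$ sequences of guesses, one obtains at most k centers of radius at most $1+11\varepsilon$.*

PROOF. Let W consist of the directions of the tracks. Renumber them in the order given by Lemma 3.1, applied with k in place of N, and put $g_0=1$. For an input line ℓ, let $u_b$ be a nearest direction in W. Define the *stage* of ℓ as the least a with $\sigma(a,b)\le\angle(\ell,W)$. By Lemma 3.1(i) and the minimality of a,
$$\angle(\ell,u_a)\le2k\angle(\ell,W)\qquad\text{and}\qquad\angle(\ell,W)\le g_{a-1}.\tag{10}$$

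*The procedure.* Start with no guards and process the stages $a=1,2,\dots$ in order. In stage a, set $\beta=g_{a-1}$. Repeatedly query $\mathcal L$ with all guards placed so far, the set W, and
$$R=1+6\varepsilon,\qquad w=u_a,\qquad\theta=2k\beta,\qquad\Gamma=2k.$$
The stage ends when the answer is "none". When the answer is a line q, do the following.

1. Replace β by $\min\{\beta,2\angle(q,W)\}$.
2. Guess i with $\mathrm{dist}(y_i,q)\le1+5\varepsilon$, and *charge* q to i.
3. Put $\psi=25k^2\angle(q,u_i)$. Guess a point c on track i with $\psi|c-y_i|\le\varepsilon$, and add the guard $(c,u_i,\psi)$.

If $\psi=0$, any c will do. Otherwise (2) places $y_i$ within $4/\angle(q,u_i)$ of the point of the track nearest to q, so $O(k^2/\varepsilon)$ options suffice.

Every later answer $q'$ charged to i satisfies
$$\angle(q',u_i)>\psi.\tag{11}$$
Otherwise (2) would give $\mathrm{dist}(c,q')\le1+6\varepsilon$, and $q'$ would not be loose.

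*The number of answers.* Fix i. Put all stages $a\le i$ in one group, and group the stages $a>i$ by the value of $\sigma(i,a)$. By Lemma 3.1(ii), there are at most $1+\log k$ groups. We claim that each group contains at most one answer charged to i.

Suppose q in stage a, and later $q'$ in stage $a'\ge a$, are two such answers. Write $\varphi=\angle(q,u_i)$. Since q is loose, $\angle(q,u_a)\le4k\angle(q,W)\le4k\varphi$. Hence
$$\sigma(a',i)\le\sigma(a,i)\le\angle(u_a,u_i)\le5k\varphi.$$
Let $\beta'$ be the value of β in the query that returned $q'$. If $a'=a$, then $\beta'\le2\varphi$. If $a'>a$, then $\beta'\le g_{a'-1}\le\sigma(a,i)\le5k\varphi$, for either kind of group. Therefore
$$\angle(q',u_i)\le4k\beta'+k\sigma(a',i)\le25k^2\varphi,$$
which contradicts (11). So at most $k(1+\log k)$ answers are lines.

*The radius.* Throughout stage a, every line of stage a that satisfies (4) has $\angle(\ell,W)\le\beta$. This holds initially by (10). While it holds, such a line is strict, so validity of the answer shows that the update of β preserves it. When the stage ends there is no strict line, so no line of stage a satisfies (4).

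At the end, then, every line ℓ has a guard $(c,u_i,\psi)$ with $\mathrm{dist}(c,\ell)\le1+7\varepsilon$ and $\angle(u_i,\ell)\le2\psi$. For each track that received a guard, output the point $c^*$ of its last guard. By (11), the values of ψ on one track increase. Thus $\psi|c^*-y_i|\le\varepsilon$, and $\psi|c^*-c|\le2\varepsilon$. By (2), $\mathrm{dist}(c^*,\ell)\le1+11\varepsilon$. □

PROOF. **(of Proposition 2.1)** Run Steps 1 and 2 on all branches. Abandon a branch if it exceeds the bounds proved above on rounds, zooms or answers, or if it receives "none" in Step 1.

Each surviving branch makes one final query to $\mathcal L$, with point guards at its centers, $R=1+11\varepsilon$, $\theta=1$ and $\Gamma=\infty$. The answer "none" certifies radius at most $1+12\varepsilon$. On the correct branch there is no loose line, so that branch receives "none". Output the centers of any branch that does.

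Advance all branches together, answering their next queries as one batch by Lemma 2.2, with fresh randomness each time. There are $N^{O(1)}$ batches, each of total size at most Q. Hence all answers are valid with probability at least 0.99. Since $N\le\log Q$, the factor $N^{O(1)}$ is absorbed in (3). The other work on the branches takes time $dQ^{O(1)}$. □

## 5. CONCLUSIONS AND FUTURE WORK

Lines in any dimension can be clustered within a factor $1+\varepsilon$ in quasilinear time, for nearly as many clusters as the Exponential Time Hypothesis permits. A factor $\log^3k$ separates the exponents in Theorem 1.1 and Proposition 1.2. It would be interesting to close this gap, to lower the power of $1/\varepsilon$, and to learn whether flats of higher dimension admit a similar dependence on k.

## REFERENCES

Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R. 2005. Geometric approximation via coresets. In *Combinatorial and Computational Geometry*. Cambridge University Press.

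Agarwal, P. K. and Procopiuc, C. M. 2002. Exact and approximation algorithms for clustering. *Algorithmica 33*, 201–226.

Bădoiu, M., Har-Peled, S., and Indyk, P. 2002. Approximate clustering via core-sets. In *Proc. STOC*. 250–257.

Blank, L., Bringmann, K., Chalermsook, P., Karthik C. S., Kolbe, B., Le, H., and van Wordragen, G. 2026. Fine-grained complexity of continuous Euclidean k-center. arXiv:2603.28265.

Cho, K. and Oh, E. 2021. Linear-time approximation scheme for k-means clustering of affine subspaces. arXiv:2106.14176.

Eiben, E., Fomin, F. V., Golovach, P. A., Lochet, W., Panolan, F., and Simonov, K. 2021. EPTAS for k-means clustering of affine subspaces. In *Proc. SODA*.

Gao, J., Langberg, M., and Schulman, L. J. 2008. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom. 40*, 537–560.

Gao, J., Langberg, M., and Schulman, L. J. 2010. Clustering lines in high-dimensional space: Classification of incomplete data. *ACM Trans. Algorithms 7*, 1.

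González, T. 1985. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci. 38*, 293–306.

Har-Peled, S. 2001. A replacement for Voronoi diagrams of near linear size. In *Proc. FOCS*.

Indyk, P. and Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. STOC*. 604–613.

Johnson, W. B. and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math. 26*, 189–206.

Langerman, S. and Morin, P. 2005. Covering things with things. *Discrete Comput. Geom. 33*, 717–729.

Lee, E. and Schulman, L. J. 2013. Clustering affine subspaces: Hardness and algorithms. In *Proc. SODA*.

Lokshtanov, D., Marx, D., and Saurabh, S. 2018. Slightly superexponential parameterized problems. *SIAM J. Comput. 47*, 675–702.

Marom, Y. and Feldman, D. 2019. k-means clustering of lines for big data. In *Proc. NeurIPS*.

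Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*.

Sleator, D. D. and Tarjan, R. E. 1983. A data structure for dynamic trees. *J. Comput. System Sci. 26*, 362–391.

## Appendix

## A. PROOFS OF TECHNICAL LEMMAS

PROOF. **(of Lemma 4.1)** List C itself, which serves every line that is farther than 2 from all of C. For any other line ℓ, let $a,b$ be a farthest pair among the points of C within distance 2 of ℓ. We allow $a=b$, and we enumerate all pairs.

Write each $c\in C$ as $a+\tau(b-a)+z$, with $|\tau|\le1$ and $|z|$ minimal. Call c *relevant* if $|z|\le8$. If $c\ne a$ is within distance 2 of ℓ, then $|c-a|\le|b-a|$, and (1) and (2) give
$$|z|=|\Pi_{b-a}(c-a)|\le4+|c-a|\cdot\frac4{|b-a|}\le8.$$
So all irrelevant points are farther than 2 from ℓ, and we put them in $C'$.

Let v be a unit vector along ℓ, and take $p\in\ell$. Put $\xi=\Pi_\ell(a-p)$ and $\zeta=\Pi_\ell(b-a)$. The vectors $\xi,\zeta,v$ have length at most 4, and
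$$\mathrm{dist}(c,\ell)^2=|\xi+\tau\zeta|^2+2\langle\xi+\tau\zeta,z\rangle+|z|^2-\langle v,z\rangle^2.\tag{12}$$

Let $\eta=\varepsilon/100$. We approximate each $x\in\{\xi,\zeta,v\}$ by the perceptron argument [Novikoff 1962]. Start with $x'=0$. While some relevant z has $|\langle x-x',z\rangle|>\eta$, add $\pm\eta z/64$ to $x'$, with the sign of that inner product. Each addition decreases $|x-x'|^2$ by at least $\eta^2/64$. The final $x'$ is therefore one of $(2M+1)^{1024/\eta^2}$ sums, which we can enumerate without knowing ℓ.

We also enumerate $|\xi|^2$, $\langle\xi,\zeta\rangle$ and $|\zeta|^2$ to accuracy η. With the right choices, we evaluate (12) for every relevant point with error at most $4\eta+4\eta+17\eta<\varepsilon$. Put a relevant point in $C'$ when its estimate exceeds $(1+3\varepsilon)^2+\varepsilon$. Both inclusions follow. □

For Lemma 2.2 we need a simple version of the grid method for approximate nearest neighbors [Indyk and Motwani 1998; Har-Peled 2001].

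CLAIM A.1. *A set of S sites in $\mathbb R^D$ can be preprocessed in time $S^{O(1)}2^{O(D)}$ so that a 6-approximate nearest site to any point is found in time $(D+\log S)^{O(1)}$.*

PROOF. The *scales* are the numbers $|s-s'|/5$ for distinct sites $s,s'$. For each scale t, consider the balls of radius t about the sites. In each coordinate, cover their projections greedily by disjoint half-open intervals of length $t/\sqrt D$. Store, in sorted order, each product of intervals that meets a ball, together with that ball's site. By volume, each ball meets $2^{O(D)}$ of these cubes.

A point *succeeds* at scale t if it lies in a stored cube. Success yields a site within distance $2t$, and failure shows that all sites are farther than t. Declare failure at 0, and success at ∞ with an arbitrary site.

Binary search finds consecutive scales $t<t'$ with failure at t and success at $t'$, say with site s. Let $s^*$ be a nearest site, at distance $\delta\ge t$. Then $|s-s^*|/5<t'$, so $|s-s^*|\le5t\le5\delta$. Hence s is within distance $6\delta$. □

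PROOF. **(of Lemma 2.2)** We replace the lines by low dimensional proxies that fall into few one-parameter families.

*Projection.* Let $\eta=\varepsilon/100$. Let G be a $D\times d$ matrix of independent centered Gaussians of variance $1/D$. We use the Johnson–Lindenstrauss lemma in the following form [Johnson and Lindenstrauss 1984; Indyk and Motwani 1998]. For a suitable $D=O(\eta^{-2}\log Q)$, the map G preserves all lengths in any fixed subspace of dimension at most two within a factor $1\pm\eta$, with probability at least $1-Q^{-5}$. (Apply the usual statement to an orthonormal basis and its sum and difference.)

Since $|\Pi_vx|=\min_t|x-tv|$, this event for the span of v and x preserves $|\Pi_vx|$ within $1\pm\eta$. It also preserves $\angle(x,v)$ within $1\pm3\eta$.

*Proxies.* Around each projected apex $Go$, take a grid whose cells have diameter η, restricted to the ball of radius 401. There are $m\cdot O(1/\eta)^D$ grid points in total. As sites, take both unit vectors along:

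- $Gu$, for every direction u in the batch;
- $Gc-o'$, for every point c in the batch and every grid point $o'\ne Gc$.

Preprocess the sites by Claim A.1.

Consider a line ℓ with apex o. Discard it if $\mathrm{dist}(Go,G\ell)>400$. Otherwise choose a grid point $o'$ within η of $G\ell$. Let $\hat v$ be a unit vector along $G\ell$, let s be a 6-approximate nearest site to $\hat v$, and put $x=|\hat v-s|$. Round the unit vector $(\hat v-s)/x$ to a vector e on a grid whose cells have diameter η, taking $e=0$ if $x=0$. The *proxy* $\tilde\ell$ is the line through $o'$ with direction $s+xe$.

For every site $s'$ we have $x\le6\sqrt2\,\angle(\hat v,s')$, because $-s'$ is also a site. Hence
$$\angle(\tilde\ell,\hat v)\le\eta x\le9\eta\angle(\hat v,s').$$
Replacing $\hat v$ by $s+xe$ thus changes every angle to a site by a factor $1\pm9\eta$. Note also that $\mathrm{dist}(Gc,\tilde\ell)=|Gc-o'|\angle(Gc-o',\tilde\ell)$.

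Call ℓ *faithful* to a query if it was not discarded and, for all points c and directions u of the query,
$$|\mathrm{dist}(Gc,\tilde\ell)-\mathrm{dist}(c,\ell)|\le12\eta(1+\mathrm{dist}(c,\ell)),\qquad|\angle(Gu,\tilde\ell)-\angle(u,\ell)|\le13\eta\angle(u,\ell).$$
By the preceding estimates, ℓ is faithful whenever G preserves lengths in at most $Q+1$ specified subspaces. So a fixed line is unfaithful to a fixed query with probability at most $Q^{-3}$.

*Answering a query.* Test (4) and (5) on the proxies and the projected query. In the test, use the thresholds $R+\varepsilon/2$ and $3\psi/2$ in (4), and multiply the right side of (5) by $3/2$. Among faithful lines, every strict line passes and every line that passes is loose. Call $\angle(\tilde\ell,GW)$ the *value* of ℓ.

Once for the whole batch, group the lines by their pencil and their triple $(o',s,e)$, and sort each group by x. There are at most $Y=Q^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ groups.

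Within a group, the square of each tested distance or angle is a quadratic in x divided by $|s+xe|^2$. By solving quadratic equations, we split the x-axis into $Q^{O(1)}$ intervals and points. On each of them the outcome of the test is constant and the value is monotone. Binary search finds the corresponding runs of lines.

For each group contained in $\mathcal P$, scan each passing run from its end of larger value. Check faithfulness directly in $\mathbb R^d$, and stop at the first faithful line. Return a line of largest value among those found, or "none" if there is none.

Any returned line is loose. If strict lines exist, fix one that maximizes $\angle(\ell,W)$, independently of G. When it is faithful, the returned line has at least its value, so the answer is valid. There are at most Q queries, so all answers are valid with probability at least $1-Q^{-2}$.

*Running time.* Computing and sorting the proxies takes time $n(d+\log n)(\varepsilon^{-1}\log Q)^{O(1)}$. The expected number of unfaithful line–query pairs is at most $nQ^{-2}$, and each costs $O(Q(d+D))$ to check. The remaining work takes time $(d+\log n)Y^{O(1)}\le dY^{O(1)}+\log^2n$. This proves (3). □

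## B. AN INITIAL APPROXIMATION BASED ON CORESETS

We now supply the radius and the pencils required by Proposition 2.1. Write $r^*=r_k(\mathcal L)$. The two claims follow the plan of [Gao et al. 2010, Appendix B], with the dependence on k made explicit. The second is a multiplicative coreset argument in the sense of [Agarwal et al. 2005].

CLAIM B.1. *In time $O(k^4nd)$ one can partition $\mathcal L$ into $m=O(k\log n)$ pencils which, with probability at least 0.99, have width $b\le6r^*$.*

PROOF. Suppose that $n'$ lines remain at iteration $t\ge1$. Sample $2k^2(t+6)$ pairs $(\ell,\ell')$ of remaining lines, independently and uniformly. For each pair, take a point x of ℓ nearest to $\ell'$. Choose the x that minimizes the distance to its $\lceil n'/2k\rceil$-th nearest remaining line. Remove its $\lceil n'/2k\rceil$ nearest lines as a pencil with apex x. Since $n'\le n(1-1/2k)^{t-1}$, the bounds on m and on the time follow.

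Some optimal cluster contains at least $n'/k$ remaining lines. With probability at least $1/(2k^2)$, a sampled pair lies in this cluster and at least half of the cluster's remaining lines $\ell''$ satisfy $\angle(\ell,\ell'')\le\angle(\ell,\ell')$.

For such a pair, let y be the projection of the cluster's center onto ℓ. It is within $2r^*$ of every line of the cluster. By (2), $|x-y|\angle(\ell,\ell')\le4r^*$, and so $\mathrm{dist}(x,\ell'')\le6r^*$ for all those $\ell''$. Thus iteration t fails with probability at most $e^{-t-6}$. These probabilities sum to less than 0.01. □

CLAIM B.2. *Given m pencils of width b, one can find in time $O(knd)$ a set $\mathcal L'\subseteq\mathcal L$ of at most $2^{k+2}m$ lines with the following property. For $R\ge b$, any k centers of radius at most R on $\mathcal L'$ have radius at most $15R$ on $\mathcal L$.*

PROOF. Process each pencil recursively, for $k+1$ levels. From the current set choose any line p, and a line q that maximizes $\delta=\angle(p,q)$. Put both in $\mathcal L'$. If $\delta>0$, recurse on the *inner* set $\{\ell:\angle(\ell,p)\le\delta/2\}$ and on the *outer* set of the other lines.

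Follow a line ℓ, with apex o, down the recursion. If it reaches a set with $\delta=0$, then it is parallel to p. By (2), it is within $3R$ of a center that covers p.

Otherwise, at each level select q if ℓ is inner, and p if ℓ is outer. Two selected lines, z and a later $z'$, are within R of the same center c. With δ taken at the level of z, we have $\angle(z,z')\ge\delta/2$ and $\angle(z,\ell)\le3\delta/2$. By (1) and (2), $|c-o|\angle(z,z')\le4R$. Therefore $|\Pi_\ell(c-o)|\le2R+12R$, and $\mathrm{dist}(c,\ell)\le15R$. □

PROOF. **(of Theorem 1.1)** Apply the two claims, letting b be the largest distance from a line to its apex. We first find k centers of radius at most $12r^*$ on $\mathcal L'$.

Test whether $r_k(\mathcal L')=0$ by the standard kernel argument (see [Langerman and Morin 2005]). Remove duplicate lines. Any point on more than k remaining lines must be a center, so select it and delete those lines. When no such point is left, a feasible instance has at most $k^2$ lines. Exhaustive search then takes time $dk^{O(k)}$. If the test succeeds, it provides the required centers.

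Otherwise, for every triple of lines in $\mathcal L'$, with repetition allowed, compute
$$\tau(\ell_1,\ell_2,\ell_3)=\min_{x\in\ell_1}\big(\mathrm{dist}(x,\ell_2)^2+\mathrm{dist}(x,\ell_3)^2\big)^{1/2}.$$
Some optimal cluster of $\mathcal L'$ has 1-center radius exactly $r_k(\mathcal L')$. Fix $\ell_1$ in it, and let τ be the maximum over $\ell_2,\ell_3$ in it. Projecting its center onto $\ell_1$ shows that $\tau\le3r_k(\mathcal L')$. The intervals $\{x\in\ell_1:\mathrm{dist}(x,\ell)\le\tau\}$, for ℓ in the cluster, meet pairwise. By Helly's theorem they share a point, so $\tau\ge r_k(\mathcal L')$.

Run Proposition 2.1 on $\mathcal L'$, with accuracy $1/20$, for each positive value $r=\max\{b,\tau(\ell_1,\ell_2,\ell_3)\}$. Keep the result of smallest radius on $\mathcal L'$. One of these values lies between $r_k(\mathcal L')$ and $6r^*$. So with probability at least 0.99, the radius obtained is at most $12r^*$.

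All this work on $\mathcal L'$ takes expected time $d(\log n)^{O(k)}2^{O(k\log^4k)}$. If $k\le\sqrt{\log n}$, this is $O(nd)$. Otherwise $\log\log n\le2\log k$, and it is $d\,2^{O(k\log^4k)}$.

Compute the radius $\hat r$ of these centers on $\mathcal L$. By Claim B.2, $r^*\le\hat r\le180r^*$. If $\hat r=0$, we are done. Otherwise use the centers as the apexes of at most k pencils of width $\hat r$. Put $\varepsilon'=\varepsilon/20$. Run Proposition 2.1 with accuracy $\varepsilon'$ for each $r=\hat r(1+\varepsilon')^{-j}\ge\hat r/200$, where $j=0,1,\dots$, and return the result of smallest radius.

One of these $O(1/\varepsilon)$ values lies in $[r^*,(1+\varepsilon')r^*]$. Its run gives radius at most $(1+12\varepsilon')(1+\varepsilon')r^*\le(1+\varepsilon)r^*$. The total failure probability is at most 0.03.

In these runs, $\log Q=O(\varepsilon^{-4}k\log^4(k/\varepsilon))$. Substituting in (3), and using $\log(2/\varepsilon)\log^4(k/\varepsilon)=O(\varepsilon^{-1}\log^4k)$, gives the stated running time. □

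## C. THE LOWER BOUND

PROOF. **(of Proposition 1.2)** In $k\times k$ Permutation Clique, one is given a graph on $[k]\times[k]$ and asks for a permutation π such that the vertices $(i,\pi(i))$ form a clique. Under the Exponential Time Hypothesis, this problem has no $2^{o(k\log k)}$-time algorithm [Lokshtanov et al. 2018].

We construct $O(k^4)$ points in $\mathbb R^{2k}$. Replacing each by a line parallel to one additional coordinate axis gives an equivalent instance for lines.

Let $f_1,\dots,f_k,e_1,\dots,e_k$ be an orthonormal basis. Include all the points $8f_i$ and $6e_a$. For each nonadjacent pair $(i,a),(j,b)$ with $i\ne j$ and $a\ne b$, include
$$y=\tfrac12(2f_i+f_j)-\tfrac23(2e_a+e_b).$$
Let $z_{st}=4f_s+3e_t$. This is the midpoint of $8f_s$ and $6e_t$, and it is at distance 5 from each. We have
$$|y-z_{st}|^2=25+\tfrac{125}{36}-4(\lambda_s-\mu_t),$$
where $\lambda_i=\mu_a=2$, $\lambda_j=\mu_b=1$, and all other coefficients are zero.

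Fix a permutation π. If $\pi(i)=a$ and $\pi(j)=b$, then y is farther than 5.33 from every $z_{s\pi(s)}$. Otherwise y is within distance 5 of one of them. A permutation clique therefore gives a clustering of radius 5.

Conversely, suppose that k balls of radius 5.005 cover all the points. Each contains exactly one point $8f_i$, because $8\sqrt2>10.01$. A ball that contains $8f_i$ and $6e_a$ has its center within $\sqrt{5.005^2-25}<0.23$ of $z_{ia}$. Since $|z_{ia}-z_{ib}|=3\sqrt2$ for $b\ne a$, it contains no other $6e_b$.

The balls thus define a permutation π, and every point is within 5.24 of some $z_{s\pi(s)}$. By the computation above, π selects no nonadjacent pair. So a 1.001-approximation decides $k\times k$ Permutation Clique. □
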